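# Exact Error Floors for Learning the Cost of Demand Response From Few Aggregate Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback-based demand response sets the prices of $N$ nodes from the readings of one aggregate meter. It is known to approach the optimal prices and multiplier up to an error floor. This paper asks what any adaptive policy can learn about the optimum from $T\ll N$ readings. The setting has linear mean responses, static loads, bounded prices and sensitivities, finitely many node classes, and noise variance of order $N$. For every continuous function of the distribution of the sensitivities, the minimax error converges to a staircase as $N\to\infty$. It is constant between consecutive scales $T=1,N^{1/2},N^{2/3},\dots$, and each height is the value of a moment problem. We evaluate the heights for the optimal multiplier and cost when nodes differ only in their sensitivities, the power constraint is binding and strictly feasible, and the lower price limit is inactive. If the upper price limit never binds, the step ending at $N^{1-1/k}$ is exponentially small in $k$. If it can bind, the height has order $1/k$ for the multiplier and $1/k^2$ for the cost.

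## I. Introduction

A utility that runs a price-based demand response (DR) program can send a different price to each node of a feeder. In real time, however, it may observe only the total power. Customers respond randomly, their price sensitivities are unknown, and an event provides a limited number of readings. In a large program, the nodes can far outnumber the readings.

Cavraro, Bernstein, and Dall'Anese [1] proposed a primal-dual pricing method for a feeder with one meter. Their Proposition 1 bounds the distance of the prices and the multiplier from the optimal pair. The bound is a geometric transient plus a floor, which contains the mismatch $\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|$ between the assumed and the true sensitivities. This leaves open how much of the floor a better use of the meter could remove.

A short argument in Section IV-B shows that $o(N)$ readings cannot reduce the worst-case mean squared mismatch to leading order. The optimal multiplier and the optimal cost behave differently, because they depend only on the distribution of the sensitivities. Both are useful to the operator. The multiplier is the marginal cost of curtailment, and the optimal cost is the benchmark needed to certify that given prices are nearly optimal.

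We determine the best possible accuracy for quantities of this kind. We use the static linear model of [1], with finitely many node classes and noise variance of order $N$. For each fixed $k\ge2$, in the range

$$N^{\frac{k-2}{k-1}}\ll T\ll N^{\frac{k-1}{k}},$$

the limiting minimax error equals that of an operator who is told the first $k$ moments of the sensitivities in each class and nothing else. The lower bound covers all adaptive and randomized policies, and a two-stage algorithm attains it. There is no gap in the limiting error and no logarithmic gap at the transitions.

Online learning for DR has mostly been studied through regret over long horizons; see, e.g., [2], [3]. That an optimal value can be easier to learn than an optimizer was shown for regression and contextual bandits in [4], [5]. Our estimator builds on their use of products of independent unbiased estimates. The closest statistical work is by Fan, Shen, Wang, and Wu [6]. For broad classes of regression designs, they show that $N^{1-o(1)}$ samples are necessary and sufficient to learn the distribution of $N$ coefficients consistently. Our results describe the error that remains below that scale, when the operator chooses the design from past readings.

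Lower bounds from priors with matching moments, and their duality with polynomial approximation, come from [7], [8]. Such priors have already been transferred to adaptive linear measurements in [9], for value estimation in linear bandits. The fact that $k$ moments determine a distribution to Wasserstein accuracy of order $1/k$ appears in [10]. To our knowledge, the sharp transitions for adaptive designs and the exact limiting errors between them are new.

Section II describes the model, and Section III poses the minimax problem. Section IV gives the algorithm and the error floors, which Section V evaluates on examples. Section VI closes the paper, and the proofs are collected in the appendix.

*Notation:* Vectors and matrices are set in bold, $\|\cdot\|$ is the Euclidean norm, and $\circ$ is the entrywise product. TV denotes total variation distance. For probability laws, $P\equiv_kQ$ means that the moments of orders $1,\dots,k$ agree. $E_k(g)$ is the error of the best uniform approximation of $g$ on $[a,b]$ by polynomials of degree at most $k$.

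## II. Model and Meter Readings

We follow [1]. Node $n\in\{1,\dots,N\}$ has a known pre-event net demand $d_n$, which is constant in time, and a known meter coefficient $s_n>0$. In round $t$ the operator dispatches price adjustments $\mathbf x(t)\in\mathcal X=[x_{\min},x_{\max}]^N$, where $x_{\min}<x_{\max}$. The flexible load $w_n$ is random, with mean $\delta_n-\beta_nx_n(t)$ throughout $\mathcal X$.

The operator knows only that $\boldsymbol\beta\in[a,b]^N$, where $0\le a<b$. We write $D=b-a$. The meter returns

$$p_0(t)=\sum_{n}s_n\big(d_n-\beta_nx_n(t)\big)+\zeta(t).\tag{1}$$

**Assumption 1.** Given the past and $\mathbf x(t)$, the law of $\zeta(t)$ depends only on $\mathbf x(t)$. It has mean zero and variance at most $\sigma^2N$, where $\sigma>0$. $\square$

**Assumption 2.** The nodes form $K$ known classes, and $(s_n,d_n)$ equals $(s^{(i)},d^{(i)})$ on class $i$. The class sizes satisfy $N_i/N\to\phi_i>0$. The number $K$ and all other scalar model parameters stay fixed as $N$ grows. $\square$

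**Remark 1.** Assumption 1 holds when the nodes respond independently with bounded variances. The shape of the noise may depend on the price in any unknown way. Our lower bounds need only one noise law, which the operator may know. We use two:

- *Gaussian noise*, where $\zeta(t)\sim\mathcal N(0,\sigma^2N)$.
- *Uniform noise*, where $w_n=\delta_n-\beta_nx_n+\varrho_n$ and the $s_n\varrho_n$ are independent and uniform on $[-\sqrt3\sigma,\sqrt3\sigma]$.

The second is a compactly supported location family, as in [1, Remark 1]. It satisfies $w_n\in[0,\delta_n]$ whenever $\sqrt3\sigma/s_n\le\min\{ax_{\min},\,\delta_n-bx_{\max}\}$. $\square$

## III. A Minimax Problem Formulation

Let the required curtailment be $N\rho$, with $\rho>0$. Dividing the cost and the constraint of [1, Eq. (9)] by $N$ gives

$$
\begin{aligned}
J_N(\boldsymbol\beta)=\min_{\mathbf x\in\mathcal X}\ &\frac1N\sum_n\Big[\Big(\beta_n+\frac\kappa2\Big)x_n^2+\big(\beta_n(\pi-\pi_0s_n)-d_n\big)x_n\Big]\\
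\text{s.t. }\ &\frac1N\sum_ns_n\beta_nx_n\ge\rho .
\end{aligned}\tag{2}
$$

Here $\pi$ is the retail rate, $\pi_0$ is the utility's energy cost, and $\kappa>0$ penalizes price changes. Let $\lambda_N(\boldsymbol\beta)$ be the multiplier of the constraint. We also consider

$$H_N(\boldsymbol\beta)=\frac1N\sum_ns_n^2h(\beta_n),\qquad h(\beta)=\frac{\beta^2}{2\beta+\kappa}.\tag{3}$$

When no price limit is active, $H_N$ is the slope of the optimal supply curve. That is, it is the extra curtailment per node obtained from a unit increase of the multiplier.

A *population* is a tuple $\mathbf P=(P_1,\dots,P_K)$ of probability laws on $[a,b]$. Populations form a compact space under weak convergence. Let $\mathbf P_{\boldsymbol\beta}$ collect the empirical laws of the sensitivities in each class. A sequence of functions $F=(F_N)$ is a *population target* if, for some continuous $\Phi$,

$$\sup_{\boldsymbol\beta\in[a,b]^N}|F_N(\boldsymbol\beta)-\Phi(\mathbf P_{\boldsymbol\beta})|\to0 .$$

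The slope $H$ is a population target. So is the cost $J$ if $\rho<ax_{\max}\sum_i\phi_is^{(i)}$. Indeed, for large $N$ the price $x_{\max}\mathbf 1$ is then feasible with a uniform margin, so the multipliers lie in a fixed bounded interval. By strong duality, $J_N$ is the maximum over that interval of $\lambda\rho$ plus an average of continuous functions of $(\beta_n,\lambda)$, with one function per class. The multiplier is treated in Proposition 4.

A *policy* chooses each $\mathbf x(t)\in\mathcal X$ as a measurable function of the earlier readings and a random seed. After $T$ rounds it reports a number $\hat F$. The seed and the readings form its *record*. The minimax error is

$$\mathcal R_{N,T}(F)=\inf_{\text{policies}}\ \sup\ \mathbb E\,|\hat F-F_N(\boldsymbol\beta)|,\tag{4}$$

where the supremum is over $\boldsymbol\beta\in[a,b]^N$ and all noise laws allowed by Assumption 1. We will compare it with

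$$\omega_k(F)=\tfrac12\max\big\{\Phi(\mathbf P)-\Phi(\mathbf Q):\ P_i\equiv_kQ_i\ \text{ for all }i\big\}.\tag{5}$$

## IV. Limits of Aggregate Feedback

### A. Moment probing algorithm

Fix $x_c$ and $x_\Delta>0$ such that $x_c\pm x_\Delta/s_n\in[x_{\min},x_{\max}]$ for all $n$. A *query* of $\mathbf v\in[-1,1]^N$ takes two rounds. The operator dispatches $x_n=x_c-x_\Delta v_n/s_n$ and then $x_n=x_c+x_\Delta v_n/s_n$. The first reading minus the second, divided by $2x_\Delta$, is the *answer* $y$. By (1), it has conditional mean $\boldsymbol\beta^\top\mathbf v$ and conditional variance at most $\sigma_1^2N$, where $\sigma_1^2=\sigma^2/(2x_\Delta^2)$.

Let $M_{ij}$ be the average of $\beta_n^j$ over class $i$. Algorithm 1 multiplies $j-1$ very noisy estimates of $\boldsymbol\beta$ and dispatches the product as a price pattern. The feeder's response supplies the last factor.

---

**Algorithm 1:** *Moment probing*

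**Initialization:** Choose integers $k\ge2$ and $1\le m\le N$. Set $\varepsilon_m=(N^{k-2}/m^{k-1})^{1/4}$.

[S1] For $l=1,\dots,k-1$, query $m$ fresh uniform vectors $\mathbf v\in\{\pm1\}^N$. Let $\tilde{\boldsymbol\beta}^{(l)}$ be the average of the $m$ vectors $y\mathbf v$.

[S2] For each class $i$ and $j=1,\dots,k$, set $v^{ij}_n=\prod_{l<j}\tilde\beta_n^{(l)}$ on class $i$ and $v^{ij}_n=0$ elsewhere.

[S3] Query each $\mathbf v^{ij}/\|\mathbf v^{ij}\|_\infty$ a total of $m$ times, with average answer $\bar y$. Set $\hat M_{ij}=\|\mathbf v^{ij}\|_\infty\,\bar y/N_i$, or $\hat M_{ij}=0$ if $\mathbf v^{ij}=\mathbf 0$.

[S4] Consider the populations whose moments of orders $1,\dots,k$ are all within $\varepsilon_m$ of the $\hat M_{ij}$. Report the midpoint of the largest and smallest values of $\Phi$ on this set, or $0$ if the set is empty.

---

The algorithm uses at most $2m(k-1+Kk)$ rounds. If $\rho<ax_{\max}\sum_i\phi_is^{(i)}$, one can take $x_c$ near $x_{\max}$ and $x_\Delta$ small. For large $N$, every dispatched price then satisfies the constraint in (2).

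**Proposition 1** (Accuracy of the moment estimates). Let Assumptions 1 and 2 hold. For large $N$, every class $i$, and $1\le j\le k$,

$$\mathbb E(\hat M_{ij}-M_{ij})^2\le C\,\frac{N^{j-2}}{m^{j-1}}\Big(1+\frac{\min\{m,\log N\}^{j-1}}{m}\Big),\tag{6}$$

where $C$ does not depend on $N$, $m$, $\boldsymbol\beta$, or the noise law. $\square$

### B. Discussion

The obvious way to improve the guarantee of [1] is to estimate $\boldsymbol\beta$ more accurately. To see its limits, set

$$X=\max_ns_n\cdot\max\{|x_{\min}|,|x_{\max}|\},\qquad \vartheta=\frac{TX^2D^2}{\sigma^2N}.\tag{7}$$

The number $\vartheta$ bounds the signal-to-noise ratio that one node can accumulate. A standard two-point argument, given in the appendix, shows that under Gaussian noise every policy and every estimate satisfy

$$\sup_{\boldsymbol\beta}\mathbb E\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|^2\ge\frac{ND^2}{4}\Big(1-\frac12\sqrt{e^\vartheta-1}\Big).\tag{8}$$

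Guessing the midpoint of $[a,b]$ achieves $ND^2/4$ with no data. Hence $o(N)$ readings give no leading-order improvement.

A second approach is to measure a random sample of nodes one at a time. Without noise, one query would reveal one sensitivity, and any $T\to\infty$ would drive the error to zero. The floors below are therefore caused by the randomness of the responses.

For the lower bound, a standard way to handle adaptivity is to change the prior of one node at a time. For priors that share $k$ moments, this gives a distance of order $N\vartheta^{(k+1)/2}$, which vanishes only for $T\ll N^{(k-1)/(k+1)}$. Reaching $N^{(k-1)/k}$ requires cancellation between nodes, even though an adaptive policy couples them. Lemma 2 in the appendix provides this cancellation.

### C. Error floors

Fix $k\ge2$. Let $U$ have the $k$-point Gauss–Hermite law, whose moments up to order $2k-1$ equal those of $\mathcal N(0,1)$. Its atoms are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{k-1}$. Hence $|U|\le R:=2\sqrt{k-1}$.

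For $\gamma\in(0,1)$ and a law $P$ on $[a,b]$, let $P^\gamma$ be the law of

$$(1-\gamma)u+\gamma\,\frac{a+b}2+\tau U,\qquad \tau=\frac{\gamma D}{2R},\tag{9}$$

where $u\sim P$ is independent of $U$. This variable lies in $[a,b]$ and is within $\gamma D$ of $u$.

**Proposition 2** (Indistinguishable feeders). Let the noise be Gaussian, and let $P_n\equiv_kQ_n$ be laws on $[a,b]$ for $n=1,\dots,N$. Draw the sensitivities independently, either all as $\beta_n\sim P_n^\gamma$ or all as $\beta_n\sim Q_n^\gamma$. For every $N$, $T$, and policy, the two laws of the record satisfy

$$\mathrm{TV}\le\frac6\gamma\sqrt{N\vartheta^k}.\tag{10}$$

$\square$

Propositions 1 and 2 meet at the same scale, which yields the main result.

**Proposition 3** (Exact error floors). Let Assumptions 1 and 2 hold, let $F$ be a population target, and fix $k\ge2$. As $N\to\infty$:

(a) If $T/N^{(k-1)/k}\to0$, then $\liminf\mathcal R_{N,T}(F)\ge\omega_k(F)$. This remains true if the noise is known to be Gaussian, or known to be uniform.

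(b) If $T/N^{(k-2)/(k-1)}\to\infty$, then $\limsup\mathcal R_{N,T}(F)\le\omega_k(F)$, and Algorithm 1 achieves this bound.

(c) If $k\ge3$ and $\omega_k(F)<\varepsilon<\omega_{k-1}(F)$, then the least $T$ with $\mathcal R_{N,T}(F)\le\varepsilon$ is $\Theta\big(N^{(k-2)/(k-1)}\big)$. $\square$

When the conditions of (a) and (b) both hold, the minimax error converges to $\omega_k(F)$. For example, $N^{0.49}$ adaptively chosen readings give the same limiting error as $\log N$ readings.

We next evaluate the heights. For the multiplier and the cost, we consider nodes that differ only in their sensitivities.

**Assumption 3.** There is one class, with $s_n=1$ and $d_n=d$. Moreover, $a>0$, $\pi\ge\pi_0$, and

$$0\le x_{\min}\le d/\kappa<\rho/b,\qquad \rho/a<x_{\max}.$$

$\square$

These conditions make the power constraint binding and strictly feasible, and they keep the lower price limit inactive. Define

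$$\ell_a=2a+\kappa,\qquad \ell_b=2b+\kappa,\qquad q=\frac{\sqrt{\ell_b}-\sqrt{\ell_a}}{\sqrt{\ell_b}+\sqrt{\ell_a}},\qquad \psi(\beta)=\frac\beta{2\beta+\kappa}.$$

Under Assumption 3, also define

$$x^\dagger=\frac d\kappa+\Big(\frac\rho a-\frac d\kappa\Big)\frac{\psi(b)}{\psi(a)}>\frac\rho a .$$

This is the uncapped optimal price of a node with sensitivity $b$ in a large feeder whose other nodes have sensitivity $a$.

**Proposition 4** (Heights of the steps).

(a) Under Assumption 2, for every $k\ge2$,

$$\omega_k(H)=\Big(\sum_i\phi_i\,(s^{(i)})^2\Big)\,\frac{\kappa^2}8\Big(\frac1{\ell_a}-\frac1{\ell_b}\Big)\,q^k.\tag{11}$$

(b) Under Assumption 3, $\lambda_N$ is unique, and $\lambda$ and $J$ are population targets. The regularized multiplier $\lambda^\star$ of [1], with any fixed regularization $\eta>0$, differs from $\lambda_N$ by $O(1/N)$ uniformly in $\boldsymbol\beta$. With constants that do not depend on $k$, the heights are:

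| Upper price limit | $\omega_k(\lambda)$ | $\omega_k(J)$ |
|---|---|---|
| $x_{\max}\ge x^\dagger$ | $\Theta(q^k)$ | $\Theta(q^k)$ |
| $x_{\max}<x^\dagger$ | $\Theta(1/k)$ | $\Theta(1/k^2)$ |

$\square$

Thus, under Assumption 3 and for a small fixed $\varepsilon$, reaching accuracy $\varepsilon$ takes $N^{1-\Theta(1/\log(1/\varepsilon))}$ readings if the price limit never binds. If it can bind, the multiplier takes $N^{1-\Theta(\varepsilon)}$ readings and the cost takes $N^{1-\Theta(\sqrt\varepsilon)}$.

**Remark 2.** The dual iterate of [1] is one possible report $\hat F$, provided that $\hat{\boldsymbol\beta}$ is fixed in advance or computed from the same readings. Under Assumption 3, the floor $\omega_k(\lambda)$ therefore applies to the dual part of the error in [1, Proposition 1]. No step-size rule, probing signal, or online update of $\hat{\boldsymbol\beta}$ can beat it. $\square$

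**Remark 3.** Under Assumption 3, the sign approximation $\hat{\boldsymbol\beta}=\mathbf 1$ of [1] keeps initially equal prices equal. The common price that exactly meets the constraint is $\rho/M_{11}$, and its cost depends only on $M_{11}$. By (5), its optimality gap is a population target with the same heights as $J$. Hence $\omega_k(J)$ is also the exact limiting accuracy with which this gap can be estimated. $\square$

## V. Numerical Examples

The values in this section come from the formulas above. They are large-$N$ limits and make no claim about the 25-load test feeder of [1].

### A. Slope of the supply curve

Take $s_n=1$, together with the values $\kappa=5$ and $[a,b]=[0,2]$ used in [1]. Then $q\approx0.146$, and (11) gives $\omega_k(H)=\frac5{18}q^k$.

| Number of readings | $k$ | Limiting minimax error |
|---|---|---|
| $1\ll T\ll N^{1/2}$ | 2 | $5.9\times10^{-3}$ |
| $N^{1/2}\ll T\ll N^{2/3}$ | 3 | $8.6\times10^{-4}$ |
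| $N^{2/3}\ll T\ll N^{3/4}$ | 4 | $1.3\times10^{-4}$ |

### B. Two populations with different multipliers

Keep $s_n=1$ and $\kappa=5$. Take $\pi=2$, $\pi_0=1$, $d=0$, $\rho=1$, $[a,b]=[0.4,2]$, and prices in $[0,3]$. Let $P$ put masses $1/3$ and $2/3$ at $0.4$ and $1.6$. Let $Q$ put masses $2/3$ and $1/3$ at $0.8$ and $2$.

Both laws have mean $1.2$ and second moment $1.76$, and neither activates a price limit. Their multipliers, $1+1/H$, are about $5.601$ and $4.699$. Every policy with $o(\sqrt N)$ readings therefore has a limiting worst-case error above $0.048$. Here $x^\dagger=145/18>3$, so other populations do activate the limit, and the later steps decrease only like $1/k$.

## VI. Conclusion

For large feeders with static loads, linear mean responses, finitely many classes, and noise variance of order $N$, an aggregate meter reveals the distribution of the sensitivities one moment at a time. We located the transitions up to constant factors and found the exact limiting minimax error between them, over all adaptive policies. Under Assumption 3, a price limit that can bind changes the decay of the steps from exponential to polynomial. The limiting error at the transitions themselves, and the case in which $k$ grows with $N$, are not determined here.

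## Appendix

Below, $C$ denotes constants that may change from line to line.

### Proof of Proposition 1

By Assumption 1, the pairs $(\mathbf v,y)$ in [S1] are independent and identically distributed. So are the vectors $\tilde{\boldsymbol\beta}^{(l)}$, and their mean is $\boldsymbol\beta$. Let $\boldsymbol\Sigma$ be their covariance.

Uniform signs satisfy $\mathbb E(\mathbf u^\top\mathbf v)^4\le3\|\mathbf u\|^4$. For a unit vector $\mathbf u$, the Cauchy–Schwarz inequality then gives

$$m\,\mathbf u^\top\boldsymbol\Sigma\mathbf u\le\mathbb E[(\mathbf u^\top\mathbf v)^2y^2]\le3\|\boldsymbol\beta\|^2+\sigma_1^2N.$$

Thus $\boldsymbol\Sigma\preceq\Gamma\mathbf I$, with $\Gamma=(3b^2+\sigma_1^2)N/m$.

The covariance of $\tilde{\boldsymbol\beta}^{(1)}\circ\cdots\circ\tilde{\boldsymbol\beta}^{(j-1)}$ is

$$(\boldsymbol\beta\boldsymbol\beta^\top+\boldsymbol\Sigma)^{\circ(j-1)}-(\boldsymbol\beta\boldsymbol\beta^\top)^{\circ(j-1)}.$$

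Every term of its binomial expansion has the form $\boldsymbol\Sigma\circ\mathbf A$ with $\mathbf A\succeq0$. By the Schur product theorem, $\boldsymbol\Sigma\circ\mathbf A\preceq\Gamma(\max_nA_{nn})\mathbf I$. Summing the terms bounds the covariance by $(b^2+\Gamma)^{j-1}\mathbf I$. Consequently, $\boldsymbol\beta^\top\mathbf v^{ij}/N_i$ has mean $M_{ij}$ and variance at most

$$b^2(b^2+\Gamma)^{j-1}/N_i\le CN^{j-2}/m^{j-1}.\tag{12}$$

Given [S1], the estimate $\hat M_{ij}$ has mean $\boldsymbol\beta^\top\mathbf v^{ij}/N_i$ and variance at most

$$\|\mathbf v^{ij}\|_\infty^2\,\sigma_1^2N/(mN_i^2).\tag{13}$$

By independence, $\mathbb E\|\mathbf v^{ij}\|_\infty^2\le\big(\mathbb E\|\tilde{\boldsymbol\beta}^{(1)}\|_\infty^2\big)^{j-1}$. We bound the last expectation in two ways. Convexity bounds it by $\mathbb Ey^2\le CN$. For the second bound, Nemirovski's inequality [11] states that independent centered vectors in $\mathbb R^N$, $N\ge3$, satisfy

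$$\mathbb E\Big\|\sum_l\mathbf Y_l\Big\|_\infty^2\le2e\log N\sum_l\mathbb E\|\mathbf Y_l\|_\infty^2 .$$

Applied to the vectors $(y\mathbf v-\boldsymbol\beta)/m$, it gives the bound $2b^2+C(N/m)\log N$. Since $m\le N$, the two bounds yield

$$\mathbb E\|\tilde{\boldsymbol\beta}^{(1)}\|_\infty^2\le C\,\frac Nm\min\{m,\log N\}.$$

Adding (12) to the expectation of (13) proves (6). $\blacksquare$

### Two lemmas on adaptive experiments

An *experiment with budget $\theta$* has a parameter $\mathbf u\in\mathbb R^N$ and observations

$$y_t=\mathbf g_t^\top\mathbf u+\xi_t,\qquad t=1,\dots,T.$$

The $\xi_t$ are independent standard normal variables. Each $\mathbf g_t$ is a measurable function of $y_1,\dots,y_{t-1}$, and $\sum_tg_{t,n}^2\le\theta$ for every $n$ on every path.

Let $\mathbb P_{\mathbf u}$ be the law of the observations, and let $\mathcal F_t$ be generated by the first $t$ of them. For fixed $\mathbf u$, define

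$$Z_{n,t}(w)=\exp\Big(w\sum_{l\le t}g_{l,n}\xi_l-\frac{w^2}2\sum_{l\le t}g_{l,n}^2\Big).$$

This is the likelihood ratio of $\mathbb P_{\mathbf u+w\mathbf e_n}$ to $\mathbb P_{\mathbf u}$ on $\mathcal F_t$, where $\mathbf e_n$ is the $n$th coordinate vector. Under $\mathbb P_{\mathbf u}$ it is a martingale with mean one.

**Lemma 1.** Let $\nu$ be a finite signed measure on $\mathbb R$ with $\iint e^{\theta|ww'|}\,d|\nu|\,d|\nu|<\infty$. Then

$$\mathbb E_{\mathbf u}\Big(\int Z_{n,T}(w)\,\nu(dw)\Big)^2\le\sum_{j\ge0}\frac{\theta^j}{j!}\Big(\int w^j\,\nu(dw)\Big)^2.\tag{14}$$

*Proof.* Append one round with $\mathbf g_{T+1}=(\theta-\sum_{t\le T}g_{t,n}^2)^{1/2}\mathbf e_n$. By conditional Jensen, replacing $T$ with $T+1$ can only increase the left side. The budget of coordinate $n$ is now used exactly, so

$$Z_{n,T+1}(w)\,Z_{n,T+1}(w')=e^{\theta ww'}Z_{n,T+1}(w+w').$$

This product has mean $e^{\theta ww'}$. Integrate against $\nu\otimes\nu$ and expand the exponential. $\blacksquare$

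We use the following consequence. Shift coordinate $n$ by a random amount that has one of two laws, and let $\nu$ be the difference of these laws. The two laws of the observations are at distance $\frac12\mathbb E_{\mathbf u}|\int Z_{n,T}\,d\nu|$, so

$$\mathrm{TV}\le\frac12\Big[\sum_{j\ge0}\frac{\theta^j}{j!}\Big(\int w^j\,d\nu\Big)^2\Big]^{1/2}.\tag{15}$$

By convexity, (15) also holds when $\mathbf u$ is random and independent of the shift.

**Lemma 2.** Suppose in addition that $\sum_t\mathbf g_t\mathbf g_t^\top\preceq\tau^{-2}\mathbf I$ on every path. Let $P_n\equiv_kQ_n$ be laws on $[a,b]$, and put $\vartheta=\theta D^2$. The laws of the observations under the priors $\bigotimes_nP_n$ and $\bigotimes_nQ_n$ satisfy

$$\mathrm{TV}\le\frac D\tau\sqrt{\frac{Ne^\vartheta\vartheta^k}{k!}}.\tag{16}$$

*Proof.* Let $\nu_n=P_n-Q_n$, and let $\Pi_z=\bigotimes_n(Q_n+z\nu_n)$ for $z\in[0,1]$. For an event $\mathcal A$, the product rule gives

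$$
\begin{aligned}
\frac d{dz}\int\mathbb P_{\mathbf u}(\mathcal A)\,\Pi_z(d\mathbf u)
&=\sum_n\iint\mathbb P_{\mathbf u+(v-u_n)\mathbf e_n}(\mathcal A)\,\nu_n(dv)\,\Pi_z(d\mathbf u)\\
&=\int\mathbb E_{\mathbf u}[1_{\mathcal A}S_T]\,\Pi_z(d\mathbf u),
\end{aligned}\tag{17}
$$

where $S_t=\sum_n\int Z_{n,t}(v-u_n)\,\nu_n(dv)$.

Fix $\mathbf u\in[a,b]^N$. Then $S_t$ is a square-integrable martingale with $S_0=0$. Define a vector martingale $\mathbf W_t$ by

$$W_{t,n}=\int(v-u_n)\,Z_{n,t}(v-u_n)\,\nu_n(dv).$$

Given $\mathcal F_{t-1}$, the variable $S_t$ is a smooth function of $\xi_t$ with derivative $\mathbf g_t^\top\mathbf W_t$. The Gaussian Poincaré inequality, $\operatorname{Var}f(\xi)\le\mathbb Ef'(\xi)^2$, gives

$$\mathbb E_{\mathbf u}(S_t-S_{t-1})^2\le\mathbb E_{\mathbf u}(\mathbf g_t^\top\mathbf W_t)^2\le\mathbb E_{\mathbf u}(\mathbf g_t^\top\mathbf W_T)^2 .$$

The second inequality is Jensen's, applied to $\mathbf g_t^\top\mathbf W_t=\mathbb E_{\mathbf u}[\mathbf g_t^\top\mathbf W_T\mid\mathcal F_t]$. The same vector $\mathbf W_T$ now appears in every round, so summing over $t$ yields

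$$\mathbb E_{\mathbf u}S_T^2\le\mathbb E_{\mathbf u}\Big[\mathbf W_T^\top\Big(\sum_t\mathbf g_t\mathbf g_t^\top\Big)\mathbf W_T\Big]\le\tau^{-2}\sum_n\mathbb E_{\mathbf u}W_{T,n}^2 .$$

The integral $\int(v-u_n)^{j+1}\nu_n(dv)$ vanishes for $j<k$, and its modulus is always at most $2D^{j+1}$. Apply Lemma 1 to the measure $(v-u_n)\nu_n(dv)$, written in the variable $w=v-u_n$. This gives

$$\mathbb E_{\mathbf u}W_{T,n}^2\le4D^2\sum_{j\ge k}\frac{\vartheta^j}{j!}\le\frac{4D^2e^\vartheta\vartheta^k}{k!}.$$

Since $S_T$ has mean zero, $|\mathbb E_{\mathbf u}[1_{\mathcal A}S_T]|\le\frac12(\mathbb E_{\mathbf u}S_T^2)^{1/2}$. Integrating (17) over $z$ proves (16). $\blacksquare$

### Proof of (8) and Proposition 2

The seed is independent of the sensitivities and the noise. It therefore suffices to bound total variation for each fixed seed. Under Gaussian noise, the normalized readings are

$$y_t=\frac{\sum_ns_nd_n-p_0(t)}{\sigma\sqrt N}=\mathbf c_t^\top\boldsymbol\beta+\xi_t,\qquad c_{t,n}=\frac{s_nx_n(t)}{\sigma\sqrt N}.$$

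They form an experiment with budget $\theta=TX^2/(\sigma^2N)$, so $\theta D^2$ is the $\vartheta$ of (7). This experiment is defined for every $\boldsymbol\beta\in\mathbb R^N$.

For (8), draw $\boldsymbol\beta$ uniformly from $\{a,b\}^N$. By (15), the laws of the record given $\beta_n=a$ and given $\beta_n=b$ have $\mathrm{TV}\le\frac12\sqrt{e^\vartheta-1}$. Since $(\hat\beta_n-a)^2+(\hat\beta_n-b)^2\ge D^2/2$, we get $\mathbb E(\hat\beta_n-\beta_n)^2\ge\frac{D^2}4(1-\mathrm{TV})$. Summing over $n$ gives (8).

For Proposition 2, assume $N\vartheta^k\le1$, since (10) is otherwise trivial. In particular, $\vartheta\le1$. By (9), under either hypothesis $\beta_n=u_n'+\tau U_n$, with all these variables independent. The two possible laws of $u'_n$ are supported on $[a,b]$ and share $k$ moments.

*Step 1: replacing $U_n$ by a Gaussian.* Let $G_n$ be independent standard normal variables. Replace $U_n$ by $G_n$, one coordinate at a time. Their moments agree below order $2k$. Also $|\mathbb EU_n^j|\le R^j$ and $|\mathbb EG_n^j|\le\sqrt{j!}$, so

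$$(\mathbb EU_n^j-\mathbb EG_n^j)^2/j!\le4R^{2j}.$$

We have $\theta\tau^2R^2\le\vartheta/4$. In particular $\theta\tau^2<1$, which ensures the integrability required in Lemma 1. By (15), one replacement changes the law of the observations by at most

$$\Big(\sum_{j\ge2k}(\vartheta/4)^j\Big)^{1/2}\le\vartheta^k/2 .$$

The $2N$ replacements under the two hypotheses cost at most $N\vartheta^k\le\sqrt{N\vartheta^k}$ in total.

*Step 2: integrating out the Gaussian part.* Now $\boldsymbol\beta=\mathbf u'+\tau\mathbf G$. Let $\mathbf C=\mathbf C(\mathbf y)$ have rows $\mathbf c_t^\top$, and let $\mathsf n$ be the standard normal density on $\mathbb R^T$. Given $\boldsymbol\beta$, the density of $\mathbf y$ is $\mathsf n(\mathbf y-\mathbf C\boldsymbol\beta)$. Integrating over $\mathbf G$ at fixed $\mathbf y$ shows that the density given $\mathbf u'$ is

$$\frac{\mathsf n\big(\mathbf L^{-1}\mathbf y-\mathbf L^{-1}\mathbf C\mathbf u'\big)}{\det\mathbf L},\qquad \mathbf L\mathbf L^\top=\mathbf I+\tau^2\mathbf C\mathbf C^\top,$$

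where $\mathbf L$ is the lower triangular Cholesky factor.

The first $t$ rows of $\mathbf L$ and of $\mathbf L^{-1}$ depend only on $\mathbf c_1,\dots,\mathbf c_t$, and hence only on $y_1,\dots,y_{t-1}$. Put $\tilde{\mathbf y}=\mathbf L^{-1}\mathbf y$. Then $\tilde y_t$ equals $y_t/L_{tt}$ plus a function of the earlier observations. The map $\mathbf y\mapsto\tilde{\mathbf y}$ is thus a bijection that preserves the filtration and does not involve $\mathbf u'$.

Successive one-dimensional substitutions show that $\tilde{\mathbf y}$ has density $\mathsf n(\tilde{\mathbf y}-\mathbf L^{-1}\mathbf C\mathbf u')$. It is therefore an experiment with parameter $\mathbf u'$, whose vectors $\mathbf g_t^\top$ are the rows of $\mathbf L^{-1}\mathbf C$. They satisfy

$$\sum_t\mathbf g_t\mathbf g_t^\top=\mathbf C^\top(\mathbf I+\tau^2\mathbf C\mathbf C^\top)^{-1}\mathbf C .$$

This matrix is at most $\mathbf C^\top\mathbf C$, so the budget is still $\theta$. By the singular value decomposition, it is also at most $\tau^{-2}\mathbf I$.

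*Step 3: applying Lemma 2.* We have $D/\tau=4\sqrt{k-1}/\gamma$ and $(k-1)/k!\le1/2$. Lemma 2 bounds the remaining distance by

$$\frac4\gamma\sqrt{\frac e2}\,\sqrt{N\vartheta^k}\le\frac5\gamma\sqrt{N\vartheta^k}.$$

Adding the cost of Step 1 proves (10). $\blacksquare$

### Proof of Proposition 3

(a) First take Gaussian noise. Let $\mathbf P,\mathbf Q$ attain (5), and fix $\gamma\in(0,1)$. Draw the sensitivities of class $i$ independently from $P_i^\gamma$ under one prior and from $Q_i^\gamma$ under the other. Since $N\vartheta^k=CT^k/N^{k-1}\to0$, Proposition 2 gives $\mathrm{TV}\to0$ uniformly over policies.

Under the first prior, the law of large numbers and the continuity of $\Phi$ give $\mathbb E|F_N(\boldsymbol\beta)-\Phi(\mathbf P^\gamma)|\to0$. The analogous statement holds under the second. Twice the worst-case error of any policy is therefore at least

$$
\begin{aligned}
&\mathbb E_{\mathbf P^\gamma}|\hat F-\Phi(\mathbf P^\gamma)|+\mathbb E_{\mathbf Q^\gamma}|\hat F-\Phi(\mathbf Q^\gamma)|-o(1)\\
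&\qquad\ge|\Phi(\mathbf P^\gamma)-\Phi(\mathbf Q^\gamma)|\,(1-\mathrm{TV})-o(1).
\end{aligned}
$$

Let $N\to\infty$ and then $\gamma\to0$.

For uniform noise we use the entropic central limit theorem of [12]. It states that if a law has finite entropy and satisfies a Poincaré inequality, then the standardized sum of $N$ independent copies has relative entropy $O(1/N)$ from $\mathcal N(0,1)$. The uniform law meets both conditions. By additivity of relative entropy and Pinsker's inequality, the uniform and Gaussian noise sequences are at distance $O(\sqrt{T/N})=o(1)$. In both models the record is the same function of the seed, $\boldsymbol\beta$, and the noise sequence. Hence $\mathrm{TV}\to0$ again.

(b) Take $m=\min\{N,\lfloor T/(2(k-1+Kk))\rfloor\}$, so that $\varepsilon_m\to0$. For $j\le k$ we have $N^{j-2}/m^{j-1}\le\varepsilon_m^4$. The parenthesis in (6) is at most $2$ when $j\le2$. If $j\ge3$, then $k\ge3$ and eventually $m\ge\sqrt N$, so the parenthesis is again bounded. By Chebyshev's inequality, the set in [S4] contains $\mathbf P_{\boldsymbol\beta}$ with probability $1-O(\varepsilon_m^2)$.

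Let $\Omega(\varepsilon)$ be the value of (5) when the moments are allowed to differ by at most $\varepsilon$. Compactness and continuity give $\Omega(\varepsilon)\to\omega_k(F)$ as $\varepsilon\to0$. On the event above, $|\hat F-\Phi(\mathbf P_{\boldsymbol\beta})|\le\Omega(2\varepsilon_m)$. Otherwise, this difference is at most $2\max|\Phi|$. All these bounds are uniform in $\boldsymbol\beta$ and the noise law, which proves (b).

(c) Parts (a) and (b) also hold along subsequences. Let $T_N$ be the least admissible number of rounds. If $T_N/N^{(k-2)/(k-1)}\to0$ along a subsequence, then (a) applied with $k-1$ contradicts $\varepsilon<\omega_{k-1}(F)$. If the ratio tends to infinity along a subsequence, then (b) applied with $T_N-1$ rounds contradicts minimality. $\blacksquare$

### Proof of Proposition 4

We use three classical facts.

- *Moment duality* [7], [8]. For continuous $g$ on $[a,b]$,
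$$\max_{P\equiv_kQ}\int g\,d(P-Q)=2E_k(g).\tag{18}$$
- *Chebyshev's formula* [13]. For $c>1$, the best uniform error of degree $k$ for $1/(c-x)$ on $[-1,1]$ is $(c-\sqrt{c^2-1})^k/(c^2-1)$.
- *Jackson's theorem* [14]. For $p\in\{1,2\}$ and $k\ge2$, if $g^{(p-1)}$ is $L$-Lipschitz on $[a,b]$, then $E_k(g)\le CLk^{-p}$.

(a) Write

$$h(\beta)=\frac\beta2-\frac\kappa4+\frac{\kappa^2}{4(2\beta+\kappa)}.$$

Chebyshev's formula with $c=(\ell_b+\ell_a)/(\ell_b-\ell_a)$ gives $E_k(h)=\frac{\kappa^2}8(\ell_a^{-1}-\ell_b^{-1})q^k$. Applying (18) in each class proves (11).

(b) *Step 1: the dual problem.* Write $\lambda=\lambda_0+\mu$, with $\lambda_0=\pi-\pi_0+2d/\kappa\ge0$. Let $\chi(\beta,\mu)=d/\kappa+\mu\psi(\beta)$. A node contributes $(\beta+\kappa/2)(x^2-2\chi x)$ to the Lagrangian, so its minimizing price is $\chi$ clipped to the price interval.

For $\mu\le0$, the resulting curtailment is at most $bd/\kappa<\rho$. Every optimal $\mu$ is therefore positive. For $\mu\ge0$, the curtailment and the minimal value of a node are

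$$r(\beta,\mu)=\beta\min\{\chi,x_{\max}\},\qquad f(\beta,\mu)=\Big(\beta+\frac\kappa2\Big)\big[(\chi-x_{\max})_+^2-\chi^2\big].$$

For a law $P$, the concave dual function is $(\lambda_0+\mu)\rho+\int f(\cdot,\mu)\,dP$, and its derivative is $\rho-\int r(\cdot,\mu)\,dP$. Let $J(P)$ be its maximum, and put

$$\mu_a=\frac{\rho/a-d/\kappa}{\psi(a)},\qquad\mu_b=\frac{\rho/b-d/\kappa}{\psi(b)}.$$

Then $0<\mu_b<\mu_a$. The function $r$ is nondecreasing in both arguments. Moreover, $r(a,\cdot)$ crosses $\rho$ strictly at $\mu_a$, and $r(b,\cdot)$ crosses it strictly at $\mu_b$. So the derivative has a root, and all its roots lie in $\mathcal I=[\mu_b,\mu_a]$.

At a root $\mu$, the set $\{\chi\ge x_{\max}\}$ has $P$-mass at most $\rho/(ax_{\max})<1$. Counting only the other nodes gives, for $0\le\mu'\le\mu$,

$$\rho-\int r(\cdot,\mu')\,dP\ge c_0(\mu-\mu'),\qquad c_0=h(a)\Big(1-\frac\rho{ax_{\max}}\Big)>0.\tag{19}$$

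Hence the root $\mu(P)$ is unique. By strong duality, $J_N$ and $\lambda_N$ equal $J(P)$ and $\lambda_0+\mu(P)$ at the empirical law.

The regularization in [1] subtracts $\eta\lambda/N$ from the derivative. For large $N$, the regularized root still has $\mu>0$, and it lies below $\mu(P)$. Then (19) gives $0\le\lambda_N-\lambda^\star\le\eta(\lambda_0+\mu_a)/(c_0N)$.

*Step 2: upper bounds.* From (19) and the dual formula,

$$|\mu(P)-\mu(Q)|\le\frac1{c_0}\sup_{\mu\in\mathcal I}\Big|\int r(\cdot,\mu)\,d(P-Q)\Big|,$$

$$|J(P)-J(Q)|\le\sup_{\mu\in\mathcal I}\Big|\int f(\cdot,\mu)\,d(P-Q)\Big|.$$

Both $r$ and $f$ are Lipschitz in $\beta$, uniformly over $\mathcal I$. The two functionals are therefore weakly continuous. By (18),

$$\omega_k(\lambda)\le c_0^{-1}\sup_{\mu\in\mathcal I}E_k(r(\cdot,\mu)),\qquad\omega_k(J)\le\sup_{\mu\in\mathcal I}E_k(f(\cdot,\mu)).\tag{20}$$

*Step 3: lower bounds.* Fix $\mu_0\in(\mu_b,\mu_a)$, so that $r(a,\mu_0)<\rho<r(b,\mu_0)$. For a sufficiently small $\alpha>0$, independent of $k$, every law $Q'$ on $[a,b]$ admits a law $V$ on $\{a,b\}$ such that

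$$Q=\alpha Q'+(1-\alpha)V\quad\text{satisfies}\quad\int r(\cdot,\mu_0)\,dQ=\rho .$$

Thus $\mu(Q)=\mu_0$. Given $P'\equiv_kQ'$, set $P=\alpha P'+(1-\alpha)V$, so that $P\equiv_kQ$.

First let $(P',Q')$ attain (18) for $r(\cdot,\mu_0)$. Then $\int r(\cdot,\mu_0)\,dP=\rho+2\alpha E_k(r(\cdot,\mu_0))$. Since $r$ is $h(b)$-Lipschitz in $\mu$, it follows that $\mu_0-\mu(P)\ge2\alpha E_k(r(\cdot,\mu_0))/h(b)$.

Next let $(P',Q')$ attain (18) for $f(\cdot,\mu_0)$. Evaluating the dual function of $P$ at $\mu_0$ gives $J(P)\ge J(Q)+2\alpha E_k(f(\cdot,\mu_0))$. Therefore

$$\omega_k(\lambda)\ge\frac\alpha{h(b)}E_k(r(\cdot,\mu_0)),\qquad\omega_k(J)\ge\alpha E_k(f(\cdot,\mu_0)).\tag{21}$$

*Step 4: the case $x_{\max}\ge x^\dagger$.* Since $x^\dagger=\chi(b,\mu_a)$, no clipping occurs on $[a,b]\times\mathcal I$. Up to affine functions of $\beta$, we have $r=\mu h$ and $f=-\mu^2h/2$. By part (a), the bounds (20) and (21) all have order $q^k$.

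*Step 5: the case $x_{\max}<x^\dagger$.* The functions $r$ and $\partial_\beta f$ are Lipschitz in $\beta$, uniformly over $\mathcal I$. Jackson's theorem and (20) give the upper bounds $C/k$ and $C/k^2$.

For the lower bounds, take $\mu_0$ close enough to $\mu_a$ that $\chi(a,\mu_0)<x_{\max}<\chi(b,\mu_0)$. Clipping then begins at a single point $\beta_0\in(a,b)$, where $\partial_\beta\chi>0$. Let $(g,p)$ be either $(r(\cdot,\mu_0),1)$ or $(f(\cdot,\mu_0),2)$. In both cases $g$ is $C^{p-1}$, it is smooth on $[a,\beta_0]$ and on $[\beta_0,b]$, and $g^{(p)}$ has a nonzero jump at $\beta_0$. By (21), it remains to show that $E_k(g)\ge ck^{-p}$ for some $c>0$. This is classical, and we include a short proof.

The periodic function $\tilde g(\varphi)=g\big(\frac{a+b}2+\frac D2\cos\varphi\big)$ is smooth except at two points $\pm\varphi_0$, with $\sin\varphi_0\ne0$. Integration by parts shows that its Fourier coefficients, for $j\ge1$, are

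$$\hat g_j=j^{-p-1}\big(c_+e^{-\mathrm ij\varphi_0}+c_-e^{\mathrm ij\varphi_0}\big)+O(j^{-p-2}),\qquad c_+\ne0 .$$

Consider the linear functional

$$\Lambda_k(\tilde g)=\sum_{k<j<3k}\Big(1-\frac{|j-2k|}k\Big)\hat g_j\,e^{\mathrm ij\varphi_0}.$$

It is integration against a modulated Fejér kernel, so its norm is at most one. It also vanishes on trigonometric polynomials of degree at most $k$. Hence $E_k(g)\ge|\Lambda_k(\tilde g)|$.

The $c_+$ terms have total modulus at least $|c_+|\,k(3k)^{-p-1}$. Because $e^{2\mathrm i\varphi_0}\ne1$, summation by parts bounds the sum of the $c_-$ terms by $O(k^{-p-1})$. The remainders also sum to $O(k^{-p-1})$. Thus $E_k(g)\ge ck^{-p}$ for large $k$. Since $E_k(g)$ is nonincreasing in $k$, the same bound holds for all $k\ge2$ after reducing $c$. $\blacksquare$
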